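# A Short Proof of Asymptotic Normality for General Covariate Adjustment in Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bannick et al. (2025) proved that the augmented inverse propensity weighted (AIPW) estimator is asymptotically linear and normal under covariate-adaptive randomization, even when its working model is nonparametric and misspecified. This article gives a short proof of their theorem under the same assumptions. Redrawing the patients outside one treatment arm, each within the same stratum, turns that arm into part of an independent and identically distributed sample. The remainder for the arm is then an ordinary empirical process minus a held-out sum, and Chebyshev's inequality controls the latter. The same inequality proves the theorem for cross-fitting. Normality follows from a product of characteristic functions, and the covariance matrix from a calculation for a single patient.

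**Keywords:** Augmentation; Covariate-adaptive randomization; Cross-fitting; Donsker class; Ghost sample; Multiple treatment arms

## 1 Introduction

Clinical trials commonly use baseline covariates twice. At the design stage, covariate-adaptive randomization (CAR) balances the arms across strata. At the analysis stage, a working model for the response improves precision, usually through an AIPW estimator (Robins et al., 1994; Tsiatis et al., 2008). Because CAR makes the treatment assignments dependent, the usual theory of this estimator does not apply directly.

Bannick et al. (2025) established its asymptotic linearity and normality under CAR for general working models. Their proof of linearity rebuilds symmetrization and entropy bounds for a conditionally centered empirical process, in eleven lemmas. Their proof of normality uses five components, a Lindeberg–Feller argument and a lemma on asymptotic independence. Cross-fitting takes four further lemmas, including a second-order expansion. Rafi (2023) also treats cross-fitted estimators under CAR.

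Other work handles the dependence one treatment-by-stratum cell at a time. Bugni et al. (2018, 2019) couple the cells to independent sequences and use limit theorems for partial sums. Wang et al. (2023) and Kim et al. (2026) follow this route. Zhai and Hu (2026), studying survival curves, split the empirical process of an arm into cell processes. That argument is the closest to ours. It requires the Donsker property under each conditional law, applied at random sample sizes, after which the cells are recombined.

We need neither conditional empirical process theory nor a limit theorem at random sample sizes. Our only empirical process input is the one already needed under simple randomization: equicontinuity for $n$ independent draws from the population. One conditional mean and variance calculation carries it over to CAR. That calculation also proves the cross-fitting theorem.

The theorems are due to Bannick et al. (2025), and several ingredients of the proof are borrowed. Ghost samples go back to Vapnik and Chervonenkis (1971). Chebyshev's inequality for held-out data is standard in cross-fitting (Chernozhukov et al., 2018). The three-term decomposition used for normality is that of Bugni et al. (2018), and conditioning on its terms in turn appears in Ye et al. (2023). Wang et al. (2023) write the variance as its value under simple randomization minus a design term. Roma et al. (2026) note that random folds inherit the balance of the trial. The step we have not found elsewhere is the completion of an arm to an independent sample, which reduces the Donsker case to the held-out case.

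## 2 Setup, Estimators, and Assumptions

There are $k$ treatments, with positive target proportions $\pi=(\pi_1,\dots,\pi_k)^T$ summing to one. A patient is described by $W=(Y,X,Z)$. Here $Y=(y_1,\dots,y_k)^T$ holds the potential responses, $X$ holds the covariates used in the analysis, and the stratum $Z$ takes finitely many values $z$, each with probability $p_z>0$. The patients $W_1,\dots,W_n$ are independent and identically distributed (i.i.d.) with law $P$ and finite second moments. The target is $\theta=E(Y)$.

Write $P_z$ for the law of $W$ given $Z=z$. Put $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$, where a random function $f$ is held fixed in the integral.

Patient $i$ receives treatment $A_i$. Let $I_a=\{i:A_i=a\}$ and $n_a=|I_a|$. Let $n(z)$ count the patients in stratum $z$, and let $n_a(z)$ count those among them in arm $a$. The imbalance in stratum $z$ is
$$D_n(z)=\sqrt n\,\big(n_a(z)/n(z)-\pi_a,\ a=1,\dots,k\big)^T .$$

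**Assumption 1** (Treatment assignments). (i) The vectors $(A_1,\dots,A_n)$ and $(W_1,\dots,W_n)$ are conditionally independent given $Z_1,\dots,Z_n$. (ii) $D_n(z)=O_p(1)$ for each $z$.

Bannick et al. (2025) also assume $P(A_i=a\mid Z_1,\dots,Z_n)=\pi_a$, which we will not need. Let $\mathcal D=\sigma(A_1,\dots,A_n,Z_1,\dots,Z_n)$. Assumption 1(i) and the independence of the patients imply that
$$\text{given }\mathcal D,\ \text{the }W_i\text{ are independent, with laws }P_{Z_i}.\tag{1}$$

For a set $K$ of patients and a function $m$ of $X$, define
$$T_a(K,m)=\frac1{|K\cap I_a|}\sum_{i\in K\cap I_a}\{y_{a,i}-m(X_i)\}+\frac1{|K|}\sum_{i\in K}m(X_i).$$
Given fitted working models $\hat\mu_a$, the AIPW estimator $\hat\theta_{\rm AIPW}$ has components $T_a(\{1,\dots,n\},\hat\mu_a)$. Each fit may use the data from all arms.

**Assumption 2** (Stability). For each $a$, $\|\hat\mu_a-\mu_a\|=o_p(1)$ for some fixed function $\mu_a$ of $X$ with $\|\mu_a\|<\infty$.

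**Assumption 3** (Donsker condition). For each $a$, some class $\mathcal F_a$ contains $\mu_a$, contains $\hat\mu_a$ with probability tending to one, and satisfies
$$\int_0^1\sup_Q\sqrt{\log N(\mathcal F_a,L_2(Q),s)}\,ds<\infty .$$
Here $N$ is the covering number at radius $s$, and $Q$ ranges over the finitely supported laws on the range of $X$.

As usual, a fit is a jointly Borel function of its argument and of the observed data, including any independent random seed. Quantities that are undefined on events of vanishing probability, such as an empty arm, may be given arbitrary values there.

## 3 Asymptotic Results

### 3.1 Asymptotic Linearity and Normality

Let $\mu=(\mu_1,\dots,\mu_k)^T$, $\varepsilon_a=y_a-\mu_a(X)$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)^T$. Define the vector $\phi(A,W)$ by
$$\phi_a(A,W)=\frac{I(A=a)}{\pi_a}(\varepsilon_a-P\varepsilon_a)+\mu_a(X)-P\mu_a ,$$
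and put
$$\begin{aligned}
R(z)&={\rm diag}\big[\pi_a^{-1}(P_z\varepsilon_a-P\varepsilon_a)\big],\qquad \Omega_{\rm SR}={\rm diag}[\pi_a]-\pi\pi^T,\\
V_{\rm SR}&={\rm diag}\big[\pi_a^{-1}{\rm Var}(\varepsilon_a)\big]+{\rm Cov}\{\varepsilon,\mu(X)\}+{\rm Cov}\{\mu(X),Y\}.
\end{aligned}$$
The matrix $R$ is $R_Y-R_X$ in the notation of Bannick et al. (2025). The following is their Theorem 1.

**Theorem 1** (Asymptotic linearity and normality under CAR). *Let Assumptions 1–3 hold.*

*(i) For every randomization scheme,*
$$\sqrt n(\hat\theta_{\rm AIPW}-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\phi(A_i,W_i)+o_p(1).$$

*(ii) Suppose also that, almost surely, the conditional law of the imbalances given $Z_1,\dots,Z_n$ converges:*
$$\big(D_n(z)\big)_z\ \big|\ Z_1,\dots,Z_n\ \xrightarrow{d}\ N\big(0,\ {\rm diag}[\Omega(z)/p_z]\big),\tag{B}$$
*where the covariance matrix has one $k\times k$ block for each stratum. Then $\sqrt n(\hat\theta_{\rm AIPW}-\theta)\xrightarrow{d}N(0,V)$, with*
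$$V=V_{\rm SR}-E\big[R(Z)\{\Omega_{\rm SR}-\Omega(Z)\}R(Z)\big].$$

The proof is in Appendix A. The difficulty in part (i) is the sum of the centered error $\hat\mu_a-\mu_a$ over arm $a$. These patients were selected by CAR, and the error depends on their data. We replace every patient outside the arm by a fresh draw from the same stratum and write
$$\text{sum over arm }a\;=\;\text{sum over the completed sample}\;-\;\text{sum over the fresh draws}.$$
The completed sample is exactly i.i.d., so the first term on the right is covered by classical theory. The fresh draws played no part in the fit, so the second is covered by Chebyshev's inequality.

### 3.2 Machine Learning and Cross-Fitting

Fix $J$. Split the patients uniformly at random, independently of the trial, into folds $K_1,\dots,K_J$ of size $n/J$. Let $\hat\mu_{a,j}$ be fitted on the patients outside $K_j$. The cross-fitted estimator $\hat\theta_{\rm CF}$ has components $J^{-1}\sum_jT_a(K_j,\hat\mu_{a,j})$.

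**Assumption 2\*.** For each $a$, there is a fixed $\mu_a$ with $\|\mu_a\|<\infty$ such that $\|\hat\mu_{a,j}-\mu_a\|=o_p(1)$ for every $j$.

**Theorem 2** (Cross-fitting under CAR). *Under Assumptions 1 and 2\*, both parts of Theorem 1 hold for $\hat\theta_{\rm CF}$.*

This is Theorem 2 of Bannick et al. (2025). Each fold is already held out from its fit, so no fresh draws are needed. The proof is in Appendix B.

### 3.3 Universal Applicability

Condition (U) of Bannick et al. (2025) says that $R(z)=0$ for all $z$. In that case the only term for which we use (B), namely $U_n$ in Appendix A.3, is identically zero. The same proof then gives the limit $N(0,V_{\rm SR})$ for both estimators without (B). This is the invariance statement in their Theorem 4.

## 4 Conclusion

The asymptotic linearity of AIPW estimators under CAR rests on two facts: patients are independent given the design, and each arm has the population's stratum proportions up to an error of order $n^{-1/2}$. With these facts, one second-moment bound handles the dependence both with and without cross-fitting. The normality argument inverts no matrix, so it also covers degenerate cases such as permuted blocks, where $\Omega(z)=0$.

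## References

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika*, doi:10.1093/biomet/asaf029. Our numbering and description of the proofs follow arXiv:2306.10213.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. *J. Amer. Statist. Assoc.* 113, 1784–1796.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quant. Econ.* 10, 1747–1785.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Kim, R. C., Gilbert, B., Zabih, R., Santacatterina, M. and Díaz, I. (2026). Data-adaptive and model-robust covariate adjustment for time-to-event outcomes in stratified randomized trials. arXiv:2604.28047.

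Pollard, D. (1982). A central limit theorem for empirical processes. *J. Austral. Math. Soc. Ser. A* 33, 235–248.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Roma, E., Beclin, M.-F., Remiro-Azócar, A., Yang, S. and Vo, T.-T. (2026). Augmenting matching-adjusted indirect comparisons under simple and covariate-adaptive randomization schemes. arXiv:2612.31754.

Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach. *Stat. Med.* 27, 4658–4677.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

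Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

Wang, B., Susukida, R., Mojtabai, R., Amin-Esmaeili, M. and Rosenblum, M. (2023). Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment. *J. Amer. Statist. Assoc.* 118, 1152–1163.

Ye, T., Shao, J., Yi, Y. and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. *J. Amer. Statist. Assoc.* 118, 2370–2382.

Zhai, G. and Hu, F. (2026). Strong simultaneous inference for restricted mean survival time processes in multi-arm trials under covariate-adaptive randomization. arXiv:2610.27466.

## Appendix A. Asymptotic Linearity and Normality of the AIPW Estimator

### A.1 Helper Lemmas

For $I\subset\{1,\dots,n\}$, put
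$$G_If=n^{-1/2}\sum_{i\in I}\{f(W_i)-Pf\},$$
and write $G_n$ when $I$ is the whole sample. Let $N_z(I)$ count the members of $I$ in stratum $z$. Call a random set $I$ *balanced* if, for some constant $q$,
$$N_z(I)=nqp_z+O_p(\sqrt n)\quad\text{for every }z.$$
The whole sample is balanced with $q=1$, by the central limit theorem. By Assumption 1(ii), $I_a$ and its complement are then balanced with $q=\pi_a$ and $q=1-\pi_a$.

**Lemma A.1** (Held-out sums). *Let $I$ be balanced and let $f$ be a random function with $\|f\|<\infty$. Suppose that a $\sigma$-field $\mathcal H$ determines $I$, $f$ and $Z_1,\dots,Z_n$. Suppose also that, given $\mathcal H$, the variables $\xi_i$, $i\in I$, are independent with laws $P_{Z_i}$. Then*
$$n^{-1/2}\sum_{i\in I}\{f(\xi_i)-Pf\}=O_p(1)\,\|f\|.$$

*Proof.* The sum vanishes almost surely where $\|f\|=0$. After centering and scaling, we may therefore assume $Pf=0$ and $\|f\|\le1$. Then $P_zf^2\le1/p_z$, so the conditional variance of the left side given $\mathcal H$ is at most $\max_z1/p_z$. Since $\sum_zp_zP_zf=0$, its conditional mean is
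$$\sum_z\frac{N_z(I)}{\sqrt n}P_zf=\sum_z\frac{N_z(I)-nqp_z}{\sqrt n}P_zf=O_p(1).$$
Chebyshev's inequality gives the result. ∎

We use one fact about i.i.d. samples. If $\mathcal F$ is a $P$-Donsker class and $\tilde G_n$ is the empirical process of $n$ i.i.d. draws from $P$, then for every $\eta>0$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\Big(\sup_{f,g\in\mathcal F,\ \|f-g\|<\delta}|\tilde G_n(f-g)|>\eta\Big)=0,\tag{2}$$
where $P^*$ is outer probability (van der Vaart and Wellner, 1996, Section 2.1.2).

Under Assumptions 2–3, some $P$-Donsker class contains $\mu_a$ and, with probability tending to one, $\hat\mu_a$. This is a classical consequence of the entropy condition and does not involve the randomization. Appendix C gives the details. Together with Assumption 2 and (2), it yields
$$\tilde G_n(\hat\mu_a-\mu_a)=o_p(1)\tag{3}$$
for any i.i.d. sample of size $n$ from $P$. Because (2) bounds a supremum, $\hat\mu_a$ may depend on that sample in any way.

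**Lemma A.2** (Completing an arm). *Under Assumptions 1–3, $h=\hat\mu_a-\mu_a$ satisfies $G_nh=o_p(1)$ and $G_{I_a}h=o_p(1)$.*

*Proof.* The first claim is (3) for the original sample.

For the second, let $\mathcal H$ be generated by the whole trial, including the fit. Enlarge the probability space with variables $\xi_1,\dots,\xi_n$ that, given $\mathcal H$, are independent with laws $P_{Z_i}$. Set
$$\tilde W_i=\begin{cases}W_i,&i\in I_a,\\ \xi_i,&i\notin I_a.\end{cases}$$
By (1), given $\mathcal D$ the $\tilde W_i$ are independent with laws $P_{Z_i}$, just as the $W_i$ are. The two samples therefore have the same unconditional law, so the $\tilde W_i$ are i.i.d. from $P$. With $\tilde G_n$ their empirical process,
$$G_{I_a}h=\tilde G_nh-n^{-1/2}\sum_{i\notin I_a}\{h(\xi_i)-Ph\}.$$
The first term is $o_p(1)$ by (3). The second is $O_p(1)\|h\|=o_p(1)$ by Lemma A.1. ∎

### A.2 Influence Function: Proof of Theorem 1(i)

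Since $P(\varepsilon_a-h)+P(\mu_a+h)=\theta_a$, the definition of $T_a$ gives the identity
$$\sqrt n\{T_a(K,\mu_a+h)-\theta_a\}=\frac{n}{|K\cap I_a|}\,G_{K\cap I_a}(\varepsilon_a-h)+\frac n{|K|}\,G_K(\mu_a+h).\tag{4}$$
Take $K$ to be the whole sample and $h=\hat\mu_a-\mu_a$. Balance gives $n/n_a=\pi_a^{-1}+o_p(1)$. The terms in $h$ are $o_p(1)$ by Lemma A.2. Also $G_{I_a}\varepsilon_a=O_p(1)$, by Lemma A.1 with $\mathcal H=\mathcal D$ and $\xi_i=W_i$. Hence (4) equals
$$\pi_a^{-1}G_{I_a}\varepsilon_a+G_n\mu_a+o_p(1)=n^{-1/2}\sum_{i=1}^n\phi_a(A_i,W_i)+o_p(1).\qquad∎$$

### A.3 Asymptotic Normality under Condition (B): Proof of Theorem 1(ii)

Fix $t\in\mathbb R^k$ and let $g=t^T\phi$. By part (i), it suffices to show that $S_n=n^{-1/2}\sum_ig(A_i,W_i)$ satisfies $Ee^{\mathrm iS_n}\to e^{-t^TVt/2}$.

*One patient.* Let $A$ be independent of $W$, with $P(A=a)=\pi_a$. Then $E\phi=0$. Since $I(A=a)I(A=b)=0$ for $a\ne b$, multiplying out $E(\phi_a\phi_b)$ gives ${\rm Var}(\phi)=V_{\rm SR}$. Split $g=v+u+m$, where
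$$v=g-E(g\mid A,Z),\qquad u=E(g\mid A,Z)-E(g\mid Z),\qquad m=E(g\mid Z).$$
The definition of $\phi$ gives
$$u(a,z)=t^TR(z)(e_a-\pi),$$
where $e_a$ is the $a$th unit vector. The three terms are orthogonal and ${\rm Var}(e_A)=\Omega_{\rm SR}$, so
$$Ev^2+Em^2=t^T\big[V_{\rm SR}-E\{R(Z)\Omega_{\rm SR}R(Z)\}\big]t.\tag{5}$$

*The trial.* Evaluate the fixed functions $v,u,m$ at $(A_i,W_i)$ and sum, to obtain $S_n=\Lambda_n+U_n+M_n$.

Let $\psi_{az}$ be the characteristic function of $v(a,W)$ under $P_z$. This variable has mean zero and finite variance $\sigma_{az}^2$, so $\log\psi_{az}(n^{-1/2})=-\sigma_{az}^2/(2n)+o(1/n)$. By (1) and $n_a(z)/n\xrightarrow{p}\pi_ap_z$,
$$E(e^{\mathrm i\Lambda_n}\mid\mathcal D)=\prod_{a,z}\psi_{az}(n^{-1/2})^{n_a(z)}\ \xrightarrow{p}\ \exp\Big(-\tfrac12\sum_{a,z}\pi_ap_z\sigma_{az}^2\Big)=e^{-Ev^2/2}.\tag{6}$$

Next,
$$U_n=\sum_z\frac{n(z)}n\,t^TR(z)D_n(z)=\sum_zp_z\,t^TR(z)D_n(z)+o_p(1).$$
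Condition (B) therefore gives
$$E(e^{\mathrm iU_n}\mid Z_1,\dots,Z_n)\ \xrightarrow{p}\ e^{-\tau^2/2},\qquad\tau^2=t^TE\{R(Z)\Omega(Z)R(Z)\}t.\tag{7}$$

Finally, $M_n=n^{-1/2}\sum_im(Z_i)$ is a normalized i.i.d. sum with mean zero.

Now $U_n+M_n$ is determined by $\mathcal D$, and $M_n$ by the strata. Apply (6) and then (7), each with bounded convergence, and then the central limit theorem for $M_n$:
$$\begin{aligned}
Ee^{\mathrm iS_n}&=e^{-Ev^2/2}\,Ee^{\mathrm i(U_n+M_n)}+o(1)\\
&=e^{-(Ev^2+\tau^2)/2}\,Ee^{\mathrm iM_n}+o(1)\ \longrightarrow\ e^{-(Ev^2+\tau^2+Em^2)/2}.
\end{aligned}$$
By (5), $Ev^2+\tau^2+Em^2=t^TVt$. ∎

## Appendix B. The Cross-Fitted Estimator: Proof of Theorem 2

Let $I$ be the whole sample or $I_a$. Given $\mathcal D$, the count $N_z(K_j\cap I)$ is hypergeometric, with mean $N_z(I)/J$ and variance at most $n$. Hence $K_j$ and $K_j\cap I_a$ are balanced, with $q=1/J$ and $q=\pi_a/J$.

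Let $h_j=\hat\mu_{a,j}-\mu_a$. Let $\mathcal H$ be generated by $\mathcal D$, the partition, any random seed, and the $W_i$ with $i\notin K_j$. Then $\mathcal H$ determines $h_j$. By (1), given $\mathcal H$ the $W_i$ with $i\in K_j$ are independent with laws $P_{Z_i}$. Lemma A.1 gives
$$G_{K_j}h_j=o_p(1),\qquad G_{K_j\cap I_a}h_j=o_p(1),\qquad G_{K_j\cap I_a}\varepsilon_a=O_p(1).$$
So (4) becomes
$$\sqrt n\{T_a(K_j,\hat\mu_{a,j})-\theta_a\}=J\big(\pi_a^{-1}G_{K_j\cap I_a}\varepsilon_a+G_{K_j}\mu_a\big)+o_p(1).$$
Averaging over $j$ gives $\pi_a^{-1}G_{I_a}\varepsilon_a+G_n\mu_a+o_p(1)$, which is part (i). Part (ii) follows from Appendix A.3, which uses only that expansion, Assumption 1 and (B). ∎

## Appendix C. From the Entropy Condition to a Donsker Class

Bannick et al. (2025) take the Donsker property as a known consequence of Assumption 3. The textbook theorem also asks for measurability and a square-integrable envelope. We check both, so that no hypothesis is added.

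The theorem is the following (Pollard, 1982; Dudley, 1999, Theorem 6.3.1). Let $\mathcal F=\{f_b\}$ be indexed by a standard Borel space, with $(b,x)\mapsto f_b(x)$ Borel. Suppose that $\mathcal F$ has a positive measurable envelope $F$ with $PF^2<\infty$, and that
$$\int_0^1\sup_Q\sqrt{\log N\big(\mathcal F,L_2(Q),s\|F\|_{L_2(Q)}\big)}\,ds<\infty,$$
where $Q$ ranges over finitely supported laws. Then $\mathcal F$ is $P$-Donsker.

*The class.* By Assumptions 2–3, there are Borel sets $B_n$ of data values, with probabilities tending to one, on which the fit lies in $\mathcal F_a\cap L_2(P)$. Let $\mathcal F$ consist of $\mu_a$ and all fits from data in some $B_n$. It is indexed, jointly measurably, by the disjoint union of one point and the sets $B_n$.

*The envelope.* Covering numbers are nonincreasing in the radius, so Assumption 3 makes $M=1+\sup_QN(\mathcal F_a,L_2(Q),1)$ finite. Suppose that $M$ members of $\mathcal F$ were pairwise more than $2M$ apart in the supremum norm. For each pair, choose a point at which they differ by more than $2M$, and let $Q$ be uniform on these points, of which there are fewer than $M^2$. The $M$ functions would be pairwise more than $2$ apart in $L_2(Q)$. No unit ball could contain two of them, contrary to the definition of $M$.

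A maximal family $f_1,\dots,f_r$ in $\mathcal F$ with pairwise supremum distances above $2M$ is therefore finite. By maximality, $F=2M+\max_j|f_j|$ is an envelope, and it is square integrable.

*The entropy.* Since $F\ge2$ and $\mathcal F\subset\mathcal F_a$,
$$N\big(\mathcal F,L_2(Q),s\|F\|_{L_2(Q)}\big)\le N(\mathcal F,L_2(Q),2s)\le N(\mathcal F_a,L_2(Q),s).$$
The entropy integral is finite by Assumption 3, so $\mathcal F$ is $P$-Donsker. ∎
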